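# Dimension-Dependent Sample Complexity Lower Bounds for Arbitrary Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra and Proutiere proved a lower bound on the number of observations needed to identify a linear system driven by standard Gaussian noise. Their bound holds for every system but has no dimension factor. Later problem-specific bounds recover the dimension for stable systems at sufficiently fine accuracy. We remove both restrictions. For every $d\times d$ system matrix, every Frobenius accuracy $\epsilon$ and every failure probability $\delta\le 1/10$, the sample complexity of a locally-stable algorithm is at least a universal constant times the first $t$ for which
$$d\operatorname{tr}G_t^{-1}+\log(1/\delta)\,\|G_t^{-1}\|\le\epsilon^2,$$
where $G_t$ is the cumulative controllability gramian. For every stable system, least squares attains this bound up to a universal constant as $\epsilon\to0$. We also give an operator-norm bound and a bound depending only on the spectrum. For controlled systems under arbitrary feedback, the factor $\log(1/\delta)$ in the original bound improves to $\sqrt{d\log(1/\delta)}+\log(1/\delta)$. An example shows that this order is optimal when also $\delta\le1/d$.

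## I. Introduction

Consider estimating $A\in\mathbb R^{d\times d}$ from one trajectory of $x_{t+1}=Ax_t+w_t$, with standard Gaussian noise. Let $G_t(A)=\mathbb E\sum_{s<t}x_sx_s^\top$. Jedra and Proutiere [1] showed that an algorithm that is $\epsilon$-accurate with probability $1-\delta$ throughout a ball of radius $3\epsilon$ around $A$ needs a number $\tau_A$ of observations satisfying
$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge\frac1{2\epsilon^2}\log\frac1{2.4\delta}.\tag{1}$$
This requires no assumption on $A$ or $\epsilon$. However, it comes from comparing two systems, so it does not reflect the $d^2$ unknown parameters.

The Fisher information at $A$ suggests a much larger squared Frobenius error, $d\operatorname{tr}G_t(A)^{-1}$. To turn this into a lower bound, one must compare many systems and control the information at each of them. Here lies the difficulty. For $A=I$, a Gaussian perturbation of the relevant size has entries of order $1/t$. It moves eigenvalues by about $\sqrt d/t$, and so inflates the gramian by a factor exponential in $\sqrt d$. Existing problem-specific arguments avoid this by taking $A$ stable and $\epsilon$ small.

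We show that the Fisher prediction is nevertheless a lower bound for every system. Define
$$n^\star(A)=\min\big\{t\ge2:\ d\operatorname{tr}G_t(A)^{-1}+\log(1/\delta)\|G_t(A)^{-1}\|\le\epsilon^2\big\}.$$
Theorem 1 states that, for all $A$, all $\epsilon>0$ and all $\delta\le1/10$,
$$\tau_A\ge c\sup_{\|A'-A\|_F\le\epsilon}n^\star(A'),$$
with a universal constant $c>0$. We use exactly the definition of $\tau_A$ in [1]. There is no condition on the stability, norm or conditioning of $A$, no burn-in, and no logarithmic loss. The improvement over (1) can be a factor of order $d^2$. For each stable $A$, the bound is attained up to a universal constant once $\epsilon$ is small (Proposition 3).

The proof treats a perturbation of $A$ as a feedback law. Every linear system is nearly passive over a finite horizon, when its output is defined by an average of inverse gramians. We close the loop with a random skew-symmetric gain and a little damping. Passivity then bounds the information at the perturbed systems, even when the loop gain is large.

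We then treat the other bounds of [1], again for $\delta\le1/10$. In operator norm, $\log(1/\delta)$ improves to $d+\log(1/\delta)$ for every $A$ and $\epsilon$ (Theorem 2). The spectrum-only bound gains a term involving the product of the stable eigenvalues (Corollary 1). For controlled systems the gain is only of order $\sqrt d$, and a feedback policy shows that no bound of the same form can gain a factor $d$ (Theorem 3).

## II. Related work

Simchowitz et al. [2] obtained the factor $d+\log(1/\delta)$ in a minimax bound over scaled orthogonal matrices. Their packing by rotations is a precursor of our skew-symmetric perturbations. Jedra and Proutiere proved a problem-specific operator-norm bound with this factor for stable $A$ and small $\epsilon$ [4], matching their analysis of least squares [3]. Ito and Proutiere [5] extend it to centered, power-constrained inputs. They give a dimension-free bound for all systems, and a dimension-dependent one for stable systems with $\epsilon<\|\Gamma_\infty(A)\|^{-3}/(12\sqrt2)$, where $\Gamma_\infty$ is the infinite-horizon gramian.

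The trace expression is the classical asymptotic variance. Zhou and Tu [6] prove finite-sample upper bounds of this form for least squares, for stable systems or many trajectories. Wagenmaker, Simchowitz and Jamieson [7] prove local minimax bounds of trace form for stable systems, after a system-dependent burn-in. Djehiche and Mazhar [8] allow unstable systems. Their problem-specific bound concerns only least squares, and involves $1/\operatorname{tr}G_t$ and a system-dependent correction. Their bounds for general estimators are minimax over classes of matrices.

We borrow three standard ideas: the van Trees argument [9], storage functions and the small-gain and passivity theorems [10], [11], and the mixture argument for Gaussian signal detection [12].

## III. Problem formulation

The uncontrolled system is
$$x_{t+1}=Ax_t+w_t,\qquad x_0=0,$$
where the $w_t$ are i.i.d. $\mathcal N(0,I_d)$. Put
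$$\Gamma_s(A)=\sum_{k=0}^sA^k(A^k)^\top,\qquad G_t(A)=\sum_{s=1}^{t-1}\Gamma_{s-1}(A),\qquad P_n=\Gamma_{n-1}(A)^{-1}.$$
Since $\Gamma_s$ is nondecreasing, $G_{kt}\succeq kG_t$ for every integer $k\ge1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_P^2=x^\top Px$. For $Q\succeq0$, let $q_r(Q)$ be its $r$-th largest eigenvalue and $\sigma_r(Q)$ the sum of its $r$ largest eigenvalues. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $\epsilon>0$, $0<\delta\le1/10$ and $\ell=\log(1/\delta)$.

**Definition 1** (from [1]). An algorithm is *$(\epsilon,\delta)$-locally-stable in $A$* if, for some finite $\tau$,
$$\mathbb P_{A'}\big(\|\hat A_t-A'\|_F\le\epsilon\big)\ge1-\delta\qquad\text{whenever }t\ge\tau\text{ and }\|A'-A\|_F\le3\epsilon.$$
The least such $\tau$ is its sample complexity $\tau_A$.

We use the two-point inequality of [1, Sec. IV]. If $A'$ and $A''$ belong to this ball and are more than $2\epsilon$ apart, then
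$$\operatorname{tr}\big((A'-A'')G_{\tau_A}(A')(A'-A'')^\top\big)\ge2\log\frac1{2.4\delta}\ge\ell.$$
Given $\|A'-A\|_F\le\epsilon$ and a unit vector $v$, at least one of the matrices $A'\pm2.5\epsilon\,vv^\top$ lies in the ball. Hence $\tau_A\ge2$ and
$$\ell\,\|G_{\tau_A}(A')^{-1}\|\le7\epsilon^2.\tag{2}$$

## IV. Sample Complexity for Uncontrolled Systems

Call a horizon $T$ *sufficient at $A$* if some estimator based on $x_1,\dots,x_T$ has Frobenius error at most $\epsilon$, with probability at least $0.9$, under every matrix within Frobenius distance $2\epsilon$ of $A$. Our main task is to show that a sufficient horizon $T\ge d$ forces $\operatorname{tr}P_{6T}\le C\epsilon^2T/d$.

### A. An Averaged Change of Measure

A *probe* consists of a standard Gaussian vector $\omega$, a linear map $L$ into $(\mathbb R^{d\times d},\|\cdot\|_F)$, a seminorm $\psi$, and perturbations $\Delta(\omega)$, with the following properties.

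- **(P1)** $\mathbb E\|L\omega\|_F^2=(1.7\epsilon)^2$, $\ \|L\|\le\epsilon/100$, and $\mathbb E\psi(\omega)^2\le1$.
- **(P2)** The set $\Omega=\{\psi\le3,\ \|L\omega\|_F\le1.8\epsilon\}$ is compact, $\Delta$ is smooth near $\Omega$, and $\|\Delta(\omega)-L\omega\|_F\le0.2\epsilon$ on $\Omega$.

Let $\mathbb E_\omega$ denote expectation under the system $A+\Delta(\omega)$. The Fisher information of $T$ observations is given by
$$h^\top\mathcal I(\omega)h=\sum_{t<T}\mathbb E_\omega|\partial_h\Delta(\omega)\,x_t|^2.$$

Suppose that an estimator $\hat A$ is $\epsilon$-accurate with probability at least $0.9$ at all these systems, $\omega\in\Omega$. Let $\hat\Delta$ be the projection of $\hat A-A$ onto the Frobenius ball of radius $2\epsilon$, and let $\mu(\omega)=\mathbb E_\omega\hat\Delta$. On $\Omega$ we have $\|\mu-\Delta\|_F\le0.9\epsilon+0.1\cdot4\epsilon$, so $\|\mu-L\omega\|_F\le1.5\epsilon$.

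Define the cutoff
$$\chi=\min\{1,(3-\psi)_+\}\cdot\min\Big\{1,\Big(2-20\Big|\frac{\|L\omega\|_F}{\epsilon}-1.7\Big|\Big)_+\Big\}.$$
Every linear functional dominated by $\psi$ has norm at most $(\mathbb E\psi^2)^{1/2}\le1$. Thus $\psi$ is 1-Lipschitz, and $|\nabla\chi|\le1.2$.

Since $\operatorname{Var}\|L\omega\|_F^2\le2\|L\|^2(1.7\epsilon)^2$, we have $\mathbb E(\|L\omega\|_F-1.7\epsilon)^2\le2\|L\|^2$. Markov's inequality gives $\mathbb P(\chi=1)\ge1-0.25-0.08\ge1/2$. The support of $\chi$ lies in $\Omega$, and there $\|L\omega\|_F\ge1.6\epsilon$, so $\langle L\omega,\mu\rangle\ge0.16\epsilon^2$.

Let $s$ be the score, whose covariance is $\mathcal I$. Gaussian integration by parts gives
$$0.08\epsilon^2\le\mathbb E\,\chi\langle L\omega,\mu\rangle=\mathbb E\langle L\nabla\chi,\mu\rangle+\mathbb E\,\chi\,\mathbb E_\omega\langle Ls,\hat\Delta\rangle\le0.024\epsilon^2+2\epsilon\sup_\Omega\sqrt{\operatorname{tr}(L^*L\mathcal I)}.$$
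We have proved the following.

**Lemma 1.** *For any probe, if some estimator has Frobenius error at most $\epsilon$ with probability at least $0.9$ at every $A+\Delta(\omega)$, $\omega\in\Omega$, then some $\omega\in\Omega$ satisfies*
$$\operatorname{tr}\big(L^*L\,\mathcal I(\omega)\big)\ge\epsilon^2/2000.$$
*In particular, this holds if $T$ is sufficient at $A$.*

### B. Finite-Horizon Passivity

We have $P_n^{-1}=I+AP_{n-1}^{-1}A^\top$. For $x'=Ax+u$ and $p=P_nx'$, it follows that
$$|x'|^2_{P_n}=2\langle A^\top p,x\rangle-|A^\top p|^2_{P_{n-1}^{-1}}+2\langle p,u\rangle-|p|^2\le|x|^2_{P_{n-1}}+2\langle p,u\rangle-|p|^2.\tag{3}$$
This is a dissipation inequality whose storage function varies with time. We average it to obtain a time-invariant one.

Fix $\Lambda\ge1$, and define $\theta\in(0,1]$ by $\theta^{-2T}=\Lambda$. Let $\pi_n\propto\theta^{-2n}$ be probability weights on $T<n\le6T$, and put
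$$Q=Q_\Lambda=\sum_n\pi_nP_n.$$
Increasing $\Lambda$ shifts the weights towards larger $n$. So $Q_\Lambda$ is nonincreasing in $\Lambda$, and $P_{6T}\preceq Q_\Lambda\preceq P_T$. Each of the last $T$ weights is at least $\Lambda^4\pi_{T+1}$, whence $T\pi_{T+1}\le\Lambda^{-4}$.

Consider $x_{t+1}=Ax_t+u_t$ with $x_0=0$ and arbitrary inputs. Define signals in $\mathbb R^{Td}$ by
$$\tilde u_t=\theta^tu_t,\qquad y_t=\theta^tQx_{t+1},\qquad0\le t<T.$$
Then $y=H\tilde u$, where $H$ is block lower triangular with blocks $Q(\theta A)^{t-s}$. Below, a $d\times d$ matrix acts on a signal separately at each time.

Average (3) with the weights $\pi_n$. We have $\sum_n\pi_nP_{n-1}\preceq\theta^{-2}Q+\pi_{T+1}P_T$, and $\sum_n\pi_n|P_nx'|^2\ge|Qx'|^2$ by Jensen's inequality. Therefore
$$|x_{t+1}|_Q^2\le\theta^{-2}|x_t|_Q^2+\pi_{T+1}|x_t|_{P_T}^2+2\langle Qx_{t+1},u_t\rangle-|Qx_{t+1}|^2.$$
Multiply by $\theta^{2t}$ and sum over $t$. The storage terms telescope, leaving
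$$2\langle\tilde u,y\rangle\ge|y|^2-\langle\tilde u,\Xi\tilde u\rangle,\qquad\text{where }\ \langle\tilde u,\Xi\tilde u\rangle=\pi_{T+1}\sum_{t<T}|\theta^tx_t|_{P_T}^2.$$
Write $\theta^tx_t=\mathcal C_t\tilde u$. Then $\mathcal C_t\mathcal C_t^\top\preceq P_T^{-1}$, so $\mathcal C_t^\top P_T\mathcal C_t$ has norm at most one and rank at most $d$. This gives the next lemma.

**Lemma 2.** *For every $A$, $T$ and $\Lambda\ge1$, with $\xi=\Lambda^{-4}$,*
$$H+H^\top\succeq H^\top H-\Xi,\qquad0\preceq\Xi\preceq\xi I,\qquad\operatorname{tr}\Xi\le\xi d.$$
*In particular, $\|I-H\|\le\sqrt2$ and $\|H\|\le3$.*

In Subsections C and D, assume that $d\ge d_0$ for a large universal constant $d_0$, and that $T\ge d$ is sufficient at $A$. Set
$$\nu=d/T\le1,\qquad m=(\epsilon/\nu)^2.$$
The target bound now reads $\operatorname{tr}P_{6T}\le Cm\nu$. We use the standard estimate $\mathbb E\|X\|^2\le9d$ for a $d\times d$ standard Gaussian matrix $X$.

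### C. Large Eigenvalues: Small Gain

Take $\Lambda=1$. Let $\Pi$ be the spectral projection of $Q$ onto $[\nu,\infty)$, and let $b=\operatorname{tr}(Q\Pi)$. We show that $b\le Cm\nu$, so we may assume $b\ge10^4m\nu$. Use the probe
$$\omega=X,\qquad\Delta=LX=\gamma XQ^{1/2}\Pi,\qquad\gamma^2=\frac{(1.7\epsilon)^2}{db},\qquad\psi=\frac{\|X\|}{3\sqrt d}.$$
It satisfies (P1) and (P2), since $\|L\|^2\le\gamma^2b=(1.7\epsilon)^2/d$.

Write $\Delta=JQ$ with $J=\gamma XQ^{-1/2}\Pi$. On $\Omega$,
$$\|J\|^2\le81\gamma^2d/\nu\le235\,m\nu/b\le1/36.$$
The perturbed system is the nominal one with input $u_t=w_t+Jy_{t-1}$, where $y_{-1}=0$. By Lemma 2, this loop has gain at most $1/2$. Thus $\operatorname{Cov}(u)\preceq4I$, and
$$\mathbb E_\omega x_tx_t^\top\preceq4P_T^{-1}\preceq4Q^{-1}\qquad(t\le T).$$
It follows that $\mathcal I\preceq4T\gamma^2I$, and so $\operatorname{tr}(L^*L\mathcal I)\le C\epsilon^2m\nu/b$. Lemma 1 gives $b\le Cm\nu$. The remaining eigenvalues of $Q$ are below $\nu$, so we obtain:

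**Proposition 1.** *Under the standing assumptions, $\sigma_r(Q_1)\le Cm\nu+r\nu$ for $0\le r\le d$.*

### D. Small Eigenvalues: Passive Feedback

For smaller eigenvalues the loop gain can be large, and we need a different probe. Fix an integer $r$ with $C_1m\le r\le d/2$, where $C_1\ge1$ is a sufficiently large universal constant. Take $\Lambda=(r/m)^{1/4}$, so that $\xi=m/r$. Write $q_r$ and $\sigma_r$ for $q_r(Q_\Lambda)$ and $\sigma_r(Q_\Lambda)$.

**The probe.** Let $F=(Q^2+QAA^\top Q)^{1/2}$ and $f=q_r(F)\ge q_r$. Define, as functions of $F$,
$$W=\min(1,fF^{-1}),\qquad\Psi=WF^2W=(WQ)(WQ)^\top+(WQA)(WQA)^\top.$$
Let $\Pi$ now be the projection onto $r$ leading eigenvectors of $F$. Then
$$\|\Psi\|=f^2,\qquad\operatorname{tr}\Psi\ge rf^2,\qquad\operatorname{tr}W^2\ge\frac d2+1,\qquad W^2\preceq I\preceq W^2+\Pi.$$

Let $\omega=(X,Y)$ be two independent standard Gaussian matrices, and let $a=1/20$. Put
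$$S=\frac{X-X^\top}{\sqrt d},\qquad Z=\frac{aY}{36\sqrt d},\qquad\psi=\frac{\|X\|+\|Y\|}{6\sqrt d},$$
$$L\omega=-\eta W(SWQA+ZWQ),$$
where $\eta>0$ is chosen so that $\mathbb E\|L\omega\|_F^2=(1.7\epsilon)^2$. On $\Omega$ we have $\|S\|\le36$ and $\|Z\|\le a/2$.

A direct computation gives
$$\mathbb E\,S^\top W^2S=\tfrac2d\big((\operatorname{tr}W^2)I-W^2\big)\succeq I,\qquad\mathbb E\,Z^\top W^2Z\succeq cI.$$
Consequently,
$$\eta\|WQA\|_F\le1.7\epsilon,\qquad\eta^2\operatorname{tr}\Psi\le C\epsilon^2,\qquad\eta q_r\le\eta f\le C\nu\sqrt{m/r}.\tag{4}$$
For $V\succeq0$, let $\Phi_V$ be the quadratic form $(X,Y)\mapsto\operatorname{tr}(XVX^\top+X^\top VX+YVY^\top)$. Then $L^*L\preceq C\eta^2\Phi_\Psi/d$. In particular $\|L\|^2\le C\epsilon^2/d$, so (P1) holds.

Define the perturbed system by
$$A_\omega=(I+M)^{-1}(A-\eta WZWQ),\qquad M=\eta W(aI+S)WQ.$$
By (4), $\|M\|\le37\eta f\le1/20$ on $\Omega$ if $C_1$ is large enough. Moreover,
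$$\Delta(\omega)=A_\omega-A=(I+M)^{-1}\big(L\omega-a\eta W^2QA\big).$$
Hence $\|\Delta-L\omega\|_F\le0.085\epsilon+1.885\epsilon/19<0.2\epsilon$, which is (P2).

**The information must be large.** Differentiating the definition of $A_\omega$ gives
$$\dot A_\omega=-\eta(I+M)^{-1}W\big(\dot SWQA_\omega+\dot ZWQ\big).$$
The covariance of $A_\omega x_t$ is dominated by that of $x_{t+1}$. Therefore
$$\mathcal I\preceq\frac{C\eta^2}{d}\Phi_R,\qquad R=\sum_{t=1}^TWQ\,\mathbb E_\omega[x_tx_t^\top]\,QW.$$
Writing the two forms as Kronecker products, we find
$$\operatorname{tr}(\Phi_\Psi\Phi_R)=3d\operatorname{tr}(\Psi R)+2\operatorname{tr}\Psi\operatorname{tr}R.$$
Put $K=\frac r2(\Psi/\operatorname{tr}\Psi+I/d)$, so that $0\preceq K\preceq I$ and $\operatorname{tr}K=r$. By (4),
$$\operatorname{tr}(L^*L\mathcal I)\le C\epsilon^2\,\frac{\eta^2\operatorname{tr}(KR)}{dr}.$$
Lemma 1 thus provides an $\omega\in\Omega$ with
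$$\eta^2\operatorname{tr}(KR)\ge c\,dr.\tag{5}$$

**Passivity bounds the information.** Fix this $\omega$, and suppose first that $\xi\eta\le c_0:=a/(4\cdot37^2)$. Multiplying $x_{t+1}=A_\omega x_t+w_t$ by $I+M$ gives $x_{t+1}=Ax_t+u_t$, with
$$u_t=(I+M)w_t-Mx_{t+1}-\eta WZWQx_t.$$
In the discounted signals, this reads $\tilde u=v-Dy$, where
$$v_t=\theta^t(I+M)w_t,\qquad D=\eta W\mathcal JW,\qquad(\mathcal Jy)_t=(aI+S)y_t+\theta Zy_{t-1}.$$
Since $S$ is skew-symmetric, $\mathcal J+\mathcal J^\top\succeq aI$. Also $\|\mathcal J\|\le37$ and $\operatorname{Cov}(v)\preceq2I$.

The closed-loop map $v\mapsto y$ is
$$\bar H=H(I+DH)^{-1}=(I+HD)^{-1}H.$$
The inverses exist because $I+DH$ is block triangular with diagonal blocks $I+M$. With $D_0=\eta W(aI+S)W$, the diagonal blocks of $\bar H$ are
$$\bar H_0=Q^{1/2}\big(I+Q^{1/2}D_0Q^{1/2}\big)^{-1}Q^{1/2}.$$
The middle factor has norm at most one, since $D_0+D_0^\top\succeq0$. Hence $\langle z,\bar H_0z\rangle\le|z|_Q^2$ for all $z$.

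For an arbitrary signal $v$, put $y=\bar Hv$ and $\tilde u=v-Dy$. Lemma 2 gives
$$2\langle v,y\rangle\ge a\eta|Wy|^2-\langle\tilde u,\Xi\tilde u\rangle\ge\big(a\eta-2\cdot37^2\xi\eta^2\big)|Wy|^2-2\langle v,\Xi v\rangle.$$
As $\xi\eta\le c_0$, we conclude that
$$|W\bar Hv|^2\le\frac4{a\eta}\langle v,(\bar H+\Xi)v\rangle.\tag{6}$$
From Lemma 2 we used only $H+H^\top\succeq-\Xi$ and $\|\Xi\|\le\xi$. So the same argument applies to $(H^\top,D^\top)$, and (6) also holds for $\bar H^\top=H^\top(I+D^\top H^\top)^{-1}$.

Let $0\preceq V\preceq I_d$ with $\operatorname{tr}V\le r$. Then $\operatorname{tr}(VQ)\le\sigma_r$. Summing (6) over the columns of $I_T\otimes V^{1/2}$ yields
$$\|W\bar HV^{1/2}\|_F^2+\|W\bar H^\top V^{1/2}\|_F^2\le\frac C\eta\big(T\sigma_r+\xi d\big).\tag{7}$$
Now remove the discount and use $I\preceq W^2+\Pi$:
$$\operatorname{tr}(KR)\le2\Lambda\|K^{1/2}W\bar H\|_F^2\le2\Lambda\Big(\|K^{1/2}W\bar HW\|_F^2+\|W\bar H\Pi\|_F^2\Big).$$
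Apply (7) with $V=WKW$ to the first term and with $V=\Pi$ to the second. This gives
$$\operatorname{tr}(KR)\le\frac{C\Lambda T}{\eta}(\sigma_r+\xi\nu).$$
Comparing with (5), we get $r\nu\le C\Lambda\eta(\sigma_r+\xi\nu)$. Multiply by $q_r$, and use (4) and $\xi\le m$:
$$rq_r\le C(m/r)^{1/4}(\sigma_r+m\nu).$$

If instead $\xi\eta>c_0$, then (4) directly gives $rq_r\le Cr\xi\nu\sqrt{m/r}=Cm\nu\sqrt{m/r}$, which is stronger. In both cases we have:

**Proposition 2.** *There are universal constants $C_1,C_2$ such that, under the standing assumptions, for every integer $r$ with $C_1m\le r\le d/2$ and $\Lambda=(r/m)^{1/4}$,*
$$q_r(Q_\Lambda)\le C_2\,m^{1/4}r^{-5/4}\big(\sigma_r(Q_\Lambda)+m\nu\big).$$

### E. Assembling the Lower Bound

The coefficients in Proposition 2 are summable in $r$, which is why no logarithm is lost. Choose $C_3\ge C_1$ with $5C_2C_3^{-1/4}\le1/2$. Put $r_0=\lfloor C_3m\rfloor$ and $r_1=\lfloor d/2\rfloor$.

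If $r_0\ge r_1$, Proposition 1 gives $\sigma_{r_1}(P_{6T})\le Cm\nu$. Otherwise, define
$$s_{r_0}=\sigma_{r_0}(Q_1),\qquad s_r=\sigma_r\big(Q_{(r/m)^{1/4}}\big)\quad(r_0<r\le r_1).$$
Since $Q_\Lambda$ is nonincreasing in $\Lambda$, Proposition 2 gives
$$s_r\le s_{r-1}+C_2m^{1/4}r^{-5/4}(s_r+m\nu).$$
We have $\sum_{r>r_0}r^{-5/4}\le5(C_3m)^{-1/4}$. So $s^*=\max_rs_r$ satisfies $s^*\le s_{r_0}+\frac12(s^*+m\nu)$, and Proposition 1 gives $s^*\le Cm\nu$.

In either case, $\operatorname{tr}P_{6T}\le3\sigma_{r_1}(P_{6T})\le Cm\nu$. Since $G_{7T}\succeq TP_{6T}^{-1}$, we have shown that
$$d\operatorname{tr}G_{7T}(A)^{-1}\le C\epsilon^2\qquad\text{if }d\ge d_0\text{ and }T\ge d\text{ is sufficient at }A.\tag{8}$$

Next, for $d\ge d_0$, no horizon $T\le d/2$ is sufficient at any matrix. To see this, draw the perturbation $\Delta$ with i.i.d. $\mathcal N(0,(1.9\epsilon/d)^2)$ entries. Then $\|\Delta\|_F\le2\epsilon$ with probability tending to one as $d\to\infty$. The likelihood involves only $\Delta x_1,\dots,\Delta x_{T-1}$. Given the data, the restriction of $\Delta$ to the orthogonal complement of these states therefore keeps its prior law. By Anderson's inequality, any estimator succeeds with probability at most
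$$\mathbb P\big((1.9/d)^2\chi^2_{\lceil d^2/2\rceil}\le1\big),$$
which tends to zero because $1.9^2>2$.

Finally, take a locally-stable algorithm in $A$, and any $A'$ with $\|A'-A\|_F\le\epsilon$. Every horizon $T\ge\tau_A$ is sufficient at $A'$. If $d\ge d_0$, then $\tau_A>d/2$, and (8) applies at $A'$ with $T=2\tau_A$. If $d<d_0$, then (2) already bounds $d\operatorname{tr}G_{\tau_A}(A')^{-1}$ by $C\epsilon^2$. Adding (2) and using $G_{kt}\succeq kG_t$ proves our main result.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, $A\in\mathbb R^{d\times d}$, $\epsilon>0$ and $\delta\in(0,1/10]$. For any $(\epsilon,\delta)$-locally-stable algorithm in $A$, and any $A'$ with $\|A'-A\|_F\le\epsilon$,*
$$d\operatorname{tr}G_{14\tau_A}(A')^{-1}+\log(1/\delta)\,\|G_{\tau_A}(A')^{-1}\|\le C\epsilon^2.$$
*Consequently, $\tau_A\ge c\sup_{\|A'-A\|_F\le\epsilon}n^\star(A')$.*

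Classical asymptotics show that this cannot be improved in general. Fix $\delta$ and a stable $A$, meaning that its spectral radius is below one. Put
$$\varsigma^2=d\operatorname{tr}\Gamma_\infty^{-1}+\ell\|\Gamma_\infty^{-1}\|.$$
Then $n^\star(A)\sim\varsigma^2/\epsilon^2$ as $\epsilon\to0$.

Take any sequences $A_k\to A$ and $t_k\to\infty$. Under $A_k$, the empirical state covariance converges in probability to $\Gamma_\infty$. By the martingale central limit theorem, least squares satisfies $\sqrt{t_k}(\hat A_{t_k}-A_k)\Rightarrow X\Gamma_\infty^{-1/2}$, with $X$ standard Gaussian. Gaussian concentration gives $\mathbb P(\|X\Gamma_\infty^{-1/2}\|_F\ge2\varsigma)<\delta$. So there is no sequence $\epsilon_k\to0$ along which Definition 1 fails at times $t_k\ge4\varsigma^2/\epsilon_k^2$.

**Proposition 3.** *For every stable $A$ and every $\delta\in(0,1/10]$, least squares is $(\epsilon,\delta)$-locally-stable in $A$ with $\tau_A\le5n^\star(A)$, for all sufficiently small $\epsilon$.*

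### F. Simplified Lower Bounds

**Operator norm.** Replace both Frobenius norms in Definition 1 by operator norms. Inequality (1) still holds [1], so it suffices to prove the dimension term for $d\ge d_0$. Put $T=\tau_A$, and let $v$ be a unit eigenvector for $g=\lambda_{\min}(G_T(A))$.

Take $\omega\in\mathbb R^d$ and $\Delta=L\omega=\beta\omega v^\top$, with $\beta=1.7\epsilon/\sqrt d$. On this family, the estimator $A+(\hat A-A)vv^\top$ has Frobenius error at most the operator-norm error of $\hat A$.

Under $A+\Delta$, the signal $z=(v^\top x_t)_{t<T}$ satisfies $z=z^0+\mathcal T_\omega z$. Here $z^0$ is the same signal for the nominal system driven by the same noise, and $(\mathcal T_\omega)_{ts}=\beta v^\top A^{t-1-s}\omega$ for $s<t$. We have $\mathbb E|z^0|^2=g$ and $\mathbb E\|\mathcal T_\omega\|_F^2=\beta^2g$.

If $36\beta^2g>1$, then $g\ge cd/\epsilon^2$. Otherwise, $\psi=6\|\mathcal T_\omega\|_F$ completes a probe. On $\Omega$ we have $\|\mathcal T_\omega\|\le1/2$, so $\mathcal I\preceq4\beta^2gI$. Lemma 1 gives $4d\beta^4g\ge\epsilon^2/2000$, and again $g\ge cd/\epsilon^2$.

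**Theorem 2.** *For every $A$, every $\epsilon>0$ and every $\delta\in(0,1/10]$, any algorithm that is $(\epsilon,\delta)$-locally-stable in $A$ for the operator norm satisfies*
$$\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge c\,\frac{d+\log(1/\delta)}{\epsilon^2}.$$

**Spectrum only.** We return to the Frobenius norm. Let $\lambda_d$ be an eigenvalue of $A$ of least modulus, and put
$$\kappa=1-\prod_{i=1}^d\min(1,|\lambda_i|^2).$$
Suppose $\kappa>0$. Choose $U$ with orthonormal columns such that $U^\top A=A_sU^\top$, where $A_s$ carries the eigenvalues inside the unit circle. With $\Gamma=\Gamma_\infty(A_s)$, we have $U^\top G_t(A)U\preceq t\Gamma$, and so $\operatorname{tr}G_t(A)^{-1}\ge\operatorname{tr}\Gamma^{-1}/t$.

Taking determinants in $\Gamma-I=A_s\Gamma A_s^\top$ gives
$$1-\kappa=\det(I-\Gamma^{-1})\ge1-\operatorname{tr}\Gamma^{-1}.$$
Thus $\operatorname{tr}G_t(A)^{-1}\ge\kappa/t$. Testing $G_t(A)$ on a left eigenvector gives $\|G_t(A)^{-1}\|\ge(1-|\lambda_d|^2)/t$.

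Conversely, given a stable spectrum, take a controllable companion pair $(A_0,b)$ having it. Let $\Sigma\succ0$ solve $\Sigma=A_0\Sigma A_0^\top+bb^\top$. Taking determinants gives $b^\top\Sigma^{-1}b=\kappa$. For $V=bb^\top+hI$ and $A=V^{-1/2}A_0V^{1/2}$, we have $\Gamma_\infty(A)\succeq V^{-1/2}\Sigma V^{-1/2}$. Hence
$$\operatorname{tr}\Gamma_\infty(A)^{-1}\le\kappa+h\operatorname{tr}\Sigma^{-1}\le2\kappa$$
for small $h>0$. Theorem 1 and Proposition 3 now give:

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\tau_A\ge\frac c{\epsilon^2}\Big(d\kappa+(1-|\lambda_d|^2)_+\log(1/\delta)\Big).$$
*If $\log(1/\delta)\le3d$, then every stable spectrum of a real matrix is realized by some $A$ for which least squares has $\tau_A\le Cd\kappa/\epsilon^2$ for all sufficiently small $\epsilon$.*

### G. Examples

**The zero matrix.** Here $G_t=(t-1)I$. Theorem 1 gives $\tau_A\ge c(d^2+\ell)/\epsilon^2$, whereas (1) gives order $\ell/\epsilon^2$.

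**Orthogonal systems.** Let $A$ be orthogonal, with $h=\epsilon/\sqrt d\le1$. The matrix $A'=(1-h)A$ is at distance $\epsilon$ from $A$, and $G_t(A')\preceq(t/h)I$. Theorem 1 gives
$$\tau_A\ge c\,d^{3/2}/\epsilon.$$
Inequality (1) gives order $\sqrt\ell/\epsilon$, and the dimension-dependent bounds of [4], [5], [7] do not apply.

## V. Sample Complexity for Controlled Systems

Now let $x_{t+1}=Ax_t+Bu_t+w_t$, with $A$ and $B$ unknown and an arbitrary causal policy. Local stability is defined as in Definition 1, for the matrix $[A\ B]$. With $z_t=(x_t,u_t)$ assumed square integrable, put
$$g=\lambda_{\min}\Big(\mathbb E_{A,B}\sum_{t<\tau_{A,B}}z_tz_t^\top\Big).$$
Theorem 2 of [1] gives $g\ge c\ell/\epsilon^2$. We determine how much dimension dependence can be added to this inequality.

**Lower bound.** Let $v$ be a unit eigenvector for $g$, and put $\zeta_t=v^\top z_t$. Consider the alternatives $[A\ B]+\beta ev^\top$, with $e\in\{\pm1\}^d$ and $\beta=3\epsilon/\sqrt d$. Truncate the regressors by setting $\bar\zeta_t=\zeta_t\mathbf 1\{\sum_{s\le t}\zeta_s^2\le4g\}$. With sums over $t<\tau_{A,B}$, define
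$$V=\sum_t\bar\zeta_t^2\le4g,\qquad U=\sum_t\bar\zeta_tw_t,\qquad\mathcal L=\exp(-d\beta^2V/2)\prod_{i=1}^d\cosh(\beta U_i).$$
Under $(A,B)$, the variable $\mathcal L$ has mean one. On the event $\{\sum_t\zeta_t^2\le4g\}$, which has probability at least $3/4$, it equals the likelihood ratio of the uniform mixture of the alternatives.

Let $\mathcal E$ be the intersection of this event with the event that the estimate is within $\epsilon$ of $[A\ B]$. Then $\mathbb P(\mathcal E)\ge0.65$ and $\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]\le\delta$. The data processing inequality gives
$$-\mathbb E\log\mathcal L\ge0.65\,\ell-\log2\ge\ell/3.$$
On the other hand, $\mathbb EU_i^2=\mathbb EV$. Each $U_i$ is sub-Gaussian with variance proxy $4g$, so $\mathbb EU_i^4\le Cg^2$. The inequality $\log\cosh x\ge x^2/2-x^4/12$ then gives
$$-\mathbb E\log\mathcal L\le Cd\beta^4g^2\le C\epsilon^4g^2/d.$$
Therefore $g\ge c\sqrt{d\ell}/\epsilon^2$.

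**A matching policy.** Take a single input, $A=0$, $B=0$ and $\epsilon\le1/4$. For a large universal constant $C_0$, put
$$k=\log(4d/\delta),\qquad g_0=C_0(\sqrt{dk}+k)/\epsilon^2,\qquad g_1=C_0(d+k)/\epsilon^2.$$
Apply $u_0=\sqrt{g_0}$, and raise an alarm if $|x_1|^2>d+2\sqrt{dk}+2k$. After an alarm, apply $u_1=\sqrt{g_1}$. All other inputs are zero.

Estimate the state matrix by least squares on the transitions from time 2 onwards. This is uniformly consistent over the ball, where $\|A'\|\le3/4$. Set $\hat B_t=(x_2-\hat A_tx_1)/u_1$ after an alarm, and $\hat B_t=0$ otherwise.

We use the bounds of [13]: each of the events $\chi_d^2>d+2\sqrt{dk}+2k$ and $\chi_d^2<d-2\sqrt{dk}$ has probability at most $e^{-k}$. Under $(A',B')$,
$$|x_1|^2=g_0|B'|^2+2\sqrt{g_0}\langle B',w_0\rangle+|w_0|^2.$$
If $|B'|>\epsilon/2$, the alarm is therefore missed with probability at most $2e^{-k}$. Also $|w_1|/\sqrt{g_1}\le\epsilon/2$, except with probability $e^{-k}$. Outside these events, whose total probability is at most $3\delta/4$, the estimation error is at most $\epsilon/2$ plus a term tending to zero in probability, uniformly over the ball. So the algorithm is locally stable.

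Under the nominal system, an alarm has probability at most $e^{-k}$. Hence
$$g\le\mathbb E\sum_tu_t^2\le g_0+e^{-k}g_1\le3g_0.$$
Finally, $k\le3\ell$ when $\delta\le\min(1/10,1/d)$.

**Theorem 3.** *For all $A,B$, all $\epsilon>0$ and all $\delta\in(0,1/10]$, every $(\epsilon,\delta)$-locally-stable algorithm in $(A,B)$ with square-integrable inputs satisfies*
$$g\ge\frac c{\epsilon^2}\Big(\sqrt{d\log(1/\delta)}+\log(1/\delta)\Big).$$
*For every $d$, every $\epsilon\le1/4$ and every $\delta\le\min(1/10,1/d)$, there are a system and a locally-stable algorithm for which the reverse inequality holds, with another universal constant.*

The example works because the policy only tests the nominal system, and spends the energy needed for estimation when the test rejects. The expectation defining $g$ barely sees that energy. This is why Theorems 1 and 2 need an argument controlling the information at the perturbed systems.

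## VI. Concluding remarks

For uncontrolled systems with standard Gaussian noise and $\delta\le1/10$, the sample size predicted by the Fisher information is a lower bound, up to a universal constant, for every matrix and every accuracy. Under arbitrary feedback, the analogous bound on the smallest eigenvalue gains only a square root of the dimension.

We have proved that Theorem 1 is attained only for stable systems at small $\epsilon$. We make no such claim at coarse accuracy or for systems that are not stable, and we have not optimized the constants. It would be interesting to characterize the systems for which $\sup_{\|A'-A\|_F\le\epsilon}n^\star(A')$, together with an additive term $d$, gives the correct order at every accuracy.
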